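\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{A Short Proof of Optimality for Personalized\\ Federated Learning with Known Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Lyu, Hanzely, and Kolar that, in a hierarchical linear model, a clustered regularized loss is minimized by the best linear unbiased estimator of each client's parameter. We prove it by one substitution into a linear identity that every unbiased estimator satisfies. The proof inverts no matrix, needs no formula for the minimizer, and does not invoke the Gauss--Markov theorem. It requires neither orthogonal designs nor Gaussian noise. As a consequence, the minimizer coincides with a centralized estimator that had been proposed as a more accurate but impractical alternative.
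\end{abstract}

\section{Introduction}

A client in a federated network rarely holds enough data to fit a good model alone, while a model shared by the whole network ignores the differences between clients. Personalized federated learning compromises by giving each client its own parameter and penalizing disagreement among the parameters \citep{hanzely2020,li2021}. When the clients fall into known clusters, such as geographical regions, it is natural to pull each client toward a cluster center and each cluster center toward a global one.

\citet{lyu2022} study this two-level penalty and ask whether it is statistically optimal. Their answer, Theorem~5.1 of their paper, is the main result that we reprove. In a Gaussian hierarchical linear model with orthogonal designs, the suitably tuned loss is minimized by the best linear unbiased estimator of a client's parameter, given that client's data and the other clients' local estimates. Their proof computes the minimizer, computes a generalized least squares estimator through three nested applications of the Woodbury identity, and compares the results. Can one see that the minimizer is optimal without computing either estimator?

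We show that one can. Let $z$ be the standardized noise of the model. The error of an unbiased linear estimator equals $Kz$ for some matrix $K$. This is an algebraic identity in the data and the parameters, so we may evaluate it wherever we like. Evaluating it at zero data, with the true minus the fitted parameters, shows that the minimizer has error $KPz$, where $P$ is an orthogonal projection. The theorem is then the inequality $KPK^T \preceq KK^T$.

The complete argument is in Appendix~\ref{app:main}. It covers general designs, uses only two moments of the noise, and allows competitors to see the raw data of every client. We do not discuss the convergence rates that \citet{lyu2022} obtain for their algorithms, which are independent of the optimality theorem.

\subsection{Related work}

The closest earlier work comes from personalized federated learning, linear mixed models, and the geometry of least squares.

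In federated learning, \citet{li2021} proved an optimality result for a single cluster, and \citet{lyu2022} treated several clusters. Both rely on explicit formulas under orthogonal designs.

In the language of mixed models, the theorem says that Henderson's equations yield the best linear unbiased predictor. This is classical \citep{henderson1959,goldberger1962,henderson1963,harville1976}; see \citet{robinson1991} for a survey and \citet[Lemma~A.6]{tipton2026} for a recent treatment of the ridge case. The statement of Theorem~\ref{thm:main} is therefore not new, even in its added generality. Our contribution is the proof.

We borrow two ideas. The first is to stack the data terms and the penalties into one least squares problem, as in \citet{duncan1972}, \citet{hodges1998}, and \citet{haslett2010}. A related view, due to \citet{kourouklis1981}, treats estimation as finding the shortest noise vector that explains the data. The second is to finish by noting that a projection shortens vectors, as in geometric proofs of the Gauss--Markov theorem for fixed parameters \citep{freedman2006}. Section~\ref{sec:compare} describes which steps of the earlier proofs we remove.

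\subsection{Notation}

The Euclidean norm is written $\|\cdot\|$ and the $d \times d$ identity matrix is written $I_d$. For symmetric matrices, $A \preceq B$ means that $B - A$ is positive semidefinite. For a random vector $u$ we set $M(u) = \EE[uu^T]$, so that the trace of $M(u)$ is $\EE\|u\|^2$.

\section{Model Formulation}

The clients $1, \ldots, n$ are partitioned into known clusters $\cI_1, \ldots, \cI_k$. Client $i$ holds a fixed design $X_i \in \RR^{n_i \times d}$ and a response $y_i \in \RR^{n_i}$, and $y$ denotes the stacked responses. For an unknown, nonrandom $\bar\theta^* \in \RR^d$,
\begin{equation}\label{eq:model}
\bar\theta_j^* = \bar\theta^* + \bar\xi_j, \qquad
\theta_i^* = \bar\theta_j^* + \xi_i, \qquad
y_i = X_i\theta_i^* + \epsilon_i, \qquad i \in \cI_j,\ j = 1, \ldots, k.
\end{equation}

\begin{assumption}\label{ass}
The vectors $\bar\xi_j$, $\xi_i$, $\epsilon_i$ have mean zero and are mutually uncorrelated. For $i \in \cI_j$, their covariances are $\bar\sigma^2 I_d$, $\bar\sigma_j^2 I_d$, and $\sigma_i^2 I_{n_i}$, respectively, where $\bar\sigma, \bar\sigma_j, \sigma_i > 0$ are known. No nonzero $u \in \RR^d$ satisfies $X_iu = 0$ for all $i$.
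\end{assumption}

The setting of \citet{lyu2022} is the special case in which the noise is independent and Gaussian and $X_i^TX_i = \beta_iI_d$ with $\beta_i > 0$. Their loss, a function of $v = (\{\theta_i\}_{i=1}^n, \{w_j\}_{j=1}^k, \bar w)$, is
\begin{equation}\label{eq:loss}
\sum_{j=1}^k \Biggl( \frac{\lambda_j}{2}\|w_j - \bar w\|^2
+ \sum_{i \in \cI_j} \biggl( \frac{\gamma_i}{2}\|\theta_i - w_j\|^2 + \frac{1}{2\sigma_i^2}\|y_i - X_i\theta_i\|^2 \biggr) \Biggr).
\end{equation}
Throughout, we use the tuning prescribed in their theorem: $\lambda_j = 1/\bar\sigma^2$ and $\gamma_i = 1/\bar\sigma_j^2$ for $i \in \cI_j$.

Since the target $\theta_i^*$ is random, we spell out what optimality means.

\begin{definition}\label{def:blue}
A \emph{linear estimator} has the form $Ty$ for a nonrandom matrix $T$. It is \emph{unbiased} for $\theta_i^*$ if $\EE[Ty - \theta_i^*] = 0$ for every value of $\bar\theta^*$. It is \emph{best} in a class of linear unbiased estimators if it belongs to the class and $M(Ty - \theta_i^*) \preceq M(T'y - \theta_i^*)$ for every $T'y$ in the class.
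\end{definition}

Allowing an intercept would change nothing, because unbiasedness at $\bar\theta^* = 0$ forces it to vanish. The definition also agrees with that of \citet{lyu2022}. They write the available observations as $Z = D\theta_i^* + \zeta$ with $\EE[\zeta] = 0$, and minimize the covariance of $L\zeta$ over estimators $LZ$ with $LD = I_d$. Since $\EE[LZ - \theta_i^*] = (LD - I_d)\bar\theta^*$, this constraint is exactly unbiasedness, and under it $L\zeta$ is the error.

\section{Optimality in the Hierarchical Linear Model}

\subsection{Technical Preliminaries}

The proof uses one auxiliary object. For any parameter vector $v$ and any $b = (b_1, \ldots, b_n)$ of the same shape as $y$, define the \emph{residual}
\begin{equation}\label{eq:r}
r(b, v) = \Biggl(
\biggl\{\frac{w_j - \bar w}{\bar\sigma}\biggr\}_{j},\
\biggl\{\frac{\theta_i - w_j}{\bar\sigma_j}\biggr\}_{j,\, i \in \cI_j},\
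\biggl\{\frac{b_i - X_i\theta_i}{\sigma_i}\biggr\}_{i}
\Biggr) \in \RR^N,
\end{equation}
where $N = (k + n)d + \sum_i n_i$. The map $r$ is linear in the pair $(b, v)$, and the loss \eqref{eq:loss} equals $\frac12\|r(y, v)\|^2$.

Let $v^* = (\{\theta_i^*\}, \{\bar\theta_j^*\}, \bar\theta^*)$ collect the true parameters, and let $z = r(y, v^*)$. By \eqref{eq:model}, the blocks of $z$ are $\bar\xi_j/\bar\sigma$, $\xi_i/\bar\sigma_j$, and $\epsilon_i/\sigma_i$. Assumption~\ref{ass} therefore gives
\begin{equation}\label{eq:white}
\EE[z] = 0, \qquad \EE[zz^T] = I_N.
\end{equation}

\subsection{Optimality Analysis}

\begin{theorem}[Optimality]\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Then \eqref{eq:loss} has a unique minimizer $\hat v$, and each of its components $\hat\theta_i$ is a linear unbiased estimator of $\theta_i^*$. Every linear unbiased estimator $Ty$ of $\theta_i^*$ satisfies
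\begin{equation}\label{eq:pyth}
M(Ty - \theta_i^*) = M(\hat\theta_i - \theta_i^*) + M(Ty - \hat\theta_i).
\end{equation}
In particular, $\hat\theta_i$ is best among all linear unbiased estimators, and any such estimator with the same mean squared error equals $\hat\theta_i$ almost surely.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The reason behind the theorem is that the noise has two orthogonal parts. Noise of the form $r(0, v)$ has the same effect on the data as a change in $\bar\theta^*$, so all linear unbiased estimators make the same error on it. On noise orthogonal to all such vectors, the true parameters minimize the loss, so the minimizer makes no error. It thus incurs only the error that no competitor can avoid.

To recover the original statement, it remains to check that $\hat\theta_i$ uses the other clients' data only through their local estimates.

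\begin{corollary}[Theorem 5.1 of \citealp{lyu2022}]\label{cor:lhk}
Suppose that Assumption~\ref{ass} holds and that every $X_l^TX_l$ is invertible, as is the case when $X_l^TX_l = \beta_lI_d$ with $\beta_l > 0$. Let $\hat\theta_l^d = (X_l^TX_l)^{-1}X_l^Ty_l$. Then $\hat\theta_i$ is best among the unbiased estimators of $\theta_i^*$ that are linear in $(y_i, \{\hat\theta_l^d\}_{l \neq i})$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:lhk}.
\end{proof}

The comparison with the two usual baselines is immediate. The local estimator $\hat\theta_i^d$ and the shared model $(\sum_l X_l^TX_l)^{-1}\sum_l X_l^Ty_l$ are both linear with mean $\bar\theta^* = \EE[\theta_i^*]$. Taking traces in \eqref{eq:pyth} shows that neither has a smaller mean squared error than $\hat\theta_i$.

\subsection{Centralized Generalized Least Squares}

In their Section~5.1, \citet{lyu2022} consider a further competitor that uses all the raw data. Fix $i$, let $X$ be the stacked design, and write
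\begin{equation}\label{eq:gls}
y = X\theta_i^* + \zeta, \qquad \zeta_l = X_l(\theta_l^* - \theta_i^*) + \epsilon_l, \quad l = 1, \ldots, n.
\end{equation}
The covariance $\Omega$ of $\zeta$ is positive definite because of the terms $\epsilon_l$. The competitor is the generalized least squares estimator $\tilde\theta_i = (X^T\Omega^{-1}X)^{-1}X^T\Omega^{-1}y$. They show that it is at least as accurate as $\hat\theta_i$, remark in the proof that the two differ in general, and leave its efficient federated implementation open.

\begin{corollary}\label{cor:gls}
Suppose that Assumption~\ref{ass} holds. Then $\tilde\theta_i = \hat\theta_i$ almost surely, for every $i$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:gls}.
\end{proof}

Their inequality is thus always an equality, and the remark is incorrect. Any federated method that minimizes \eqref{eq:loss} already computes $\tilde\theta_i$ for all clients at once.

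As a check, take $d = 1$, one cluster of two clients, $X_1 = X_2 = 2$, and unit variances. Minimizing \eqref{eq:loss} gives $\hat w_1 = (y_1 + y_2)/4$ and $\hat\theta_1 = (2y_1 + \hat w_1)/5 = (9y_1 + y_2)/20$. On the other hand, $y_1/2$ and $y_2/2$ measure $\theta_1^*$ with uncorrelated errors of variance $1/4$ and $9/4$. Weighting them by inverse variance gives $\tilde\theta_1 = (9y_1 + y_2)/20$ as well.

\subsection{Comparison with Existing Proofs}\label{sec:compare}

The proof of \citet{lyu2022} and the classical mixed model proof follow the same plan. They express the best estimator through the inverse covariance of the observations, write down the stationarity equations of the loss, and connect the two by a matrix inversion identity. None of these steps appears in our proof.

The shortest earlier route known to us is the stacking argument of \citet{duncan1972}; see also \citet{haslett2010}. It regards each penalty as an artificial observation with value zero and applies the Gauss--Markov theorem to the enlarged regression. In that regression, however, the coefficients are random and the artificial responses are constant. A complete proof must therefore show that each competitor in Definition~\ref{def:blue} extends to an estimator that meets the unbiasedness constraint of the enlarged model and has the same error. It must also supply the Gauss--Markov theorem itself.

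Our proof keeps the stacked residual but introduces no second statistical model. A change of coordinates gives identity \eqref{eq:competitor} below, which takes the place of the extension step. One substitution into that identity takes the place of the Gauss--Markov theorem. The only outside fact used is that orthogonal projection gives the nearest point of a subspace.

\section{Conclusions and Future Directions}

The optimality of clustered personalization follows from a single relation: if an unbiased competitor has error $Kz$, then the minimizer has error $KPz$. The cluster structure enters only through the residual \eqref{eq:r}, so further levels of the hierarchy merely add blocks to it.

The argument does need known variances. If the penalties are estimated from the data, then $P$ becomes random and the minimizer is in general nonlinear. It would be interesting to find an equally direct bound on the accuracy lost in that case.

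\appendix

\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The linear map $v \mapsto r(0, v)$ is injective. Indeed, if $r(0, v) = 0$, then every $w_j$ and $\theta_l$ equals $\bar w$ and $X_l\bar w = 0$ for all $l$, so $v = 0$ by Assumption~\ref{ass}. Let $P$ be the orthogonal projection onto the range of this map.

The norm of $r(y, v) = r(y, 0) + r(0, v)$ is smallest exactly when $r(0, v) = -Pr(y, 0)$. Hence the minimizer $\hat v$ exists, is unique, and is linear in $y$. Applying $P$ to $z = r(y, 0) + r(0, v^*)$ gives
\begin{equation}\label{eq:minimizer}
Pz = r(0, v^* - \hat v).
\end{equation}
The left side has mean zero, so $\EE[v^* - \hat v] = 0$ by injectivity, and $\hat\theta_i$ is unbiased.

Now let $Ty$ be unbiased for $\theta_i^*$. Any pair $(b, v)$ can be recovered linearly from $\bar w$ and $r(b, v)$: the three groups of blocks in \eqref{eq:r} give in turn the $w_j$, the $\theta_l$, and the $b_l$. So there are nonrandom matrices $B$ and $K$ such that $Tb - \theta_i = B\bar w + Kr(b, v)$ for all $(b, v)$. At $(y, v^*)$ this quantity has mean $B\bar\theta^*$, so unbiasedness forces $B = 0$. That is,
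\begin{equation}\label{eq:competitor}
Tb - \theta_i = Kr(b, v) \qquad \text{for all } (b, v).
\end{equation}

Evaluate \eqref{eq:competitor} at $(y, v^*)$ and at $(0, v^* - \hat v)$. By \eqref{eq:minimizer}, we obtain
\[
Ty - \theta_i^* = Kz
\qquad \text{and} \qquad
\hat\theta_i - \theta_i^* = KPz,
\]
and so $Ty - \hat\theta_i = K(I_N - P)z$. Since $\EE[zz^T] = I_N$ and $P = P^T = P^2$, claim \eqref{eq:pyth} reads
\[
KK^T = KPK^T + K(I_N - P)K^T,
\]
which is true. \qed

\subsection{Proof of Corollary~\ref{cor:lhk}}\label{app:lhk}

Up to a term that does not involve $v$, the loss \eqref{eq:loss} depends on $y_l$ only through $X_l^Ty_l$, and $X_l^Ty_l = X_l^T(X_l\hat\theta_l^d)$. Replacing $y_l$ by $X_l\hat\theta_l^d$ for every $l \neq i$ therefore leaves the minimizer unchanged. Since the minimizer is linear in the responses, $\hat\theta_i$ is linear in $(y_i, \{\hat\theta_l^d\}_{l \neq i})$, so it belongs to the stated class. Every member of that class is linear in $y$, and Theorem~\ref{thm:main} applies to it. \qed

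\subsection{Proof of Corollary~\ref{cor:gls}}\label{app:gls}

For this corollary alone we use the theorem of \citet{aitken1935}: if $X$ has full column rank and $\Omega$ is positive definite, then $L = (X^T\Omega^{-1}X)^{-1}X^T\Omega^{-1}$ minimizes $L\Omega L^T$ in the order $\preceq$ subject to $LX = I_d$. By \eqref{eq:gls}, $Ly$ is unbiased for $\theta_i^*$ exactly when $LX = I_d$, and in that case $M(Ly - \theta_i^*) = L\Omega L^T$. Hence $\tilde\theta_i$ is best among all linear unbiased estimators, and the last assertion of Theorem~\ref{thm:main} gives $\tilde\theta_i = \hat\theta_i$ almost surely. \qed

\end{document}
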